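# The Price of a Fixed Regularizer in High-dimensional Continual Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Over $T$ noisy regression tasks, a fixed L2 penalty is best tuned at strength $T/\ln T$, and its excess loss is then of order $\ln T/T$. We ask whether the logarithm comes from the quadratic shape of the penalty or from keeping it fixed. The answer changes at $T\asymp\sqrt d$, where $d$ is the dimension. For $T\ll\sqrt d$, one explicit penalty on the step length, independent of the horizon and the signal strength, matches every adaptive schedule of L2 strengths. Its loss is asymptotic to $\nu/T$, for an explicit noise constant $\nu$. For $T\gg\sqrt d$, the smallest loss of any fixed isotropic penalty is asymptotic to $\nu\ln(T/\sqrt d)/(4T)$, and a Huber penalty attains it. With a single teacher, the same lower bound holds for every stationary isotropic update rule.

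## 1 Introduction

A continual learner must absorb new tasks without revisiting old data. A standard approach penalizes movement away from the previous weights (Kirkpatrick et al., 2017). Linear regression is the main setting in which sequential learning can be analyzed precisely (Evron et al., 2022; Lin et al., 2023).

Karpel et al. (2026a) studied the penalty $\lambda\|w-w_{t-1}\|^2$ under i.i.d. teachers, sending $d\to\infty$ before $T\to\infty$. They proved that the best fixed strength is of order $T/\ln T$. Their loss formula then gives an excess loss of order $\ln T/T$, whereas joint training achieves $1/T$. The same logarithm has since appeared for early stopping (Karpel and Soudry, 2026) and for classification (Karpel et al., 2026b).

Increasing $\lambda$ during training removes the logarithm, but the learner must then track its position in the sequence. Here we keep the penalty fixed and optimize its *shape*. A non-quadratic penalty selects an effective L2 strength from the current residuals, so it can become stiffer as the learner improves. The question is how long this can continue.

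**Summary of contributions.**

1. We find the optimal loss over all fixed isotropic penalties, with sharp constants on both sides of $T\asymp\sqrt d$ (Theorem 1).
2. Below the threshold, we construct one penalty that reproduces the best schedule at every horizon (Theorem 2).
3. Above it, we prove a logarithmic lower bound for all stationary isotropic learners (Theorem 3).
4. We show that a convex Huber penalty is asymptotically optimal among penalties in that regime (Theorem 4).

## 2 Setting: Continual Linear Regression with a Fixed Penalty

**Learning tasks in a sequence.** Task $t$ consists of $X_t\in\mathbb R^{n\times d}$ and $y_t\in\mathbb R^n$. A *penalty* is a nondecreasing, lower semicontinuous function $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(0)=0$.

> **Scheme 1.** Set $w_0=0$. For $t=1,\dots,T$, let
> $$w_t=\arg\min_w\big\{\|X_tw-y_t\|^2+d\,\varphi(\|w-w_{t-1}\|)\big\},$$
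> breaking ties toward the shortest step.

The choice $\varphi(r)=\lambda r^2$ is L2 regularization. Put $A=X_t^\top X_t/d$ and $q=X_t^\top(y_t-X_tw_{t-1})/d$. The L2 step of strength $1/s$ is
$$u_s=s(I+sA)^{-1}q,\qquad s\in[0,\infty],$$
with $u_\infty=A^+q$. Any step can be replaced by some $u_s$ that is no longer and fits the task at least as well. Hence every penalty takes a step $u_S$ on this *ridge path*, with $S$ depending on the data.

### 2.1 Statistical Setup: Gaussian Design with i.i.d. Teachers

**Data model.** Let $n=\alpha d$, with $\alpha\in(0,1)$ fixed. The entries of $X_t$ are standard Gaussian, and
$$y_t=X_t(w^\star+\xi_t)+z_t,\qquad \xi_t\sim\mathcal N(0,\tfrac\tau dI),\qquad z_t\sim\mathcal N(0,vI).$$
All these variables are independent. We fix $v>0$, $\tau\ge0$ and $e_0=\|w^\star\|^2>0$. The case $\tau=0$ is a single teacher. Define
$$\nu=\frac{v+\tau(1+\alpha)}{\alpha}.$$
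Constants $c,C>0$ depend only on $\alpha,v,\tau,e_0$. Limits are taken as $d\to\infty$ along arbitrary sequences $T=T(d)$.

**Definition 1 (Excess loss).** Let $E_t=\|w_t-w^\star\|^2$ and $R_T=\mathbb E E_T$.

The loss on a fresh teacher is $\tau+R_T$. By Cauchy–Schwarz, the expected average loss on past teachers, used by Karpel et al. (2026a), differs from it by at most $2\sqrt{\tau R_T/T}$. This is zero for a single teacher, and is $o(R_T)$ whenever $TR_T\to\infty$.

**Definition 2 (Stationary isotropic learner).** Such a learner starts at $w_0=0$ and updates
$$w_t=w_{t-1}+F(X_t,\;y_t-X_tw_{t-1},\;U_t).$$
The $U_t$ are i.i.d. seeds independent of the data. The map $F$ is measurable and satisfies $F(XQ,r,U)=Q^\top F(X,r,U)$ for every orthogonal $Q$. It may depend on $T,d,\alpha,v,\tau,e_0$, but not on $t$.

This class contains Scheme 1, early-stopped gradient descent, gradient-norm clipping, and L2 regularization cross-validated on each task.

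## 3 Generalization Analysis and Optimal Penalties

Let $R_T^\star$ be the infimum of $R_T$ over all penalties, for the given $T$ and $d$.

**Theorem 1 (Optimal fixed regularization).** *As $d,T\to\infty$,*
$$
R_T^\star=\begin{cases}
(1+o(1))\,\dfrac{\nu}{T}, & T/\sqrt d\to0,\\[8pt]
\Theta(1/T), & T\asymp\sqrt d,\\[4pt]
(1+o(1))\,\dfrac{\nu\ln(T/\sqrt d)}{4T}, & T/\sqrt d\to\infty .
\end{cases}
$$
*In all three regimes, the best fixed L2 penalty has loss $(1+o(1))\,\nu\ln T/(4T)$.*

The theorem combines Theorems 2–4 with Lemmas A.3 and A.4.

**Interpretation.** On a new task, the mean squared residual is $E_{t-1}+\tau+v$, up to fluctuations of order $d^{-1/2}$. While the error exceeds these fluctuations, the residuals can replace a task counter. The error reaches $d^{-1/2}$ after about $\sqrt d$ tasks, and from then on the learner must use essentially one strength. At $T=d^p$ with $p>1/2$, the best penalty multiplies the loss of tuned L2 by $1-1/(2p)+o(1)$.

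### 3.1 Short Horizons: One Penalty Matches Every Schedule

Let $x_\pm=(1\pm\sqrt\alpha)^2$. We write
$$\langle\psi\rangle=\int_{x_-}^{x_+}\psi(x)\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi x}\,dx$$
for integration against the nonzero part of the Marchenko–Pastur law. Set $p_s(x)=(1+sx)^{-1}$ and $\sigma(x)=x(v+\tau x)$. Then $\langle1\rangle=\langle x\rangle=\alpha$ and $\langle\sigma\rangle=\alpha^2\nu$.

In the limit, the step $u_s$ takes an error $e$ to
$$\Phi(e,s)=e\big(1-\alpha+\langle p_s^2\rangle\big)+s^2\langle\sigma p_s^2\rangle.$$
Differentiating gives
$$\partial_s\Phi=-2\langle xp_s^3\rangle\big(e-\chi(s)\big),\qquad \chi(s)=s\,\frac{\langle\sigma p_s^3\rangle}{\langle xp_s^3\rangle}.$$
The function $\chi$ is increasing (Lemma A.1), so $\chi(s)$ is the error at which $s$ is optimal. Define
$$D(e)=e-\min_s\Phi(e,s),\qquad e^\star_0=e_0,\qquad e^\star_{t+1}=e^\star_t-D(e^\star_t).$$

At error $\chi(s)$, the step $u_s$ has limiting length $\rho(s)$, where
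$$\rho(s)^2=s^2\big(\chi(s)\langle x^2p_s^2\rangle+\langle\sigma p_s^2\rangle\big).$$
The function $\rho$ is an increasing bijection of $[0,\infty)$. We choose the penalty whose effective strength at length $\rho(s)$ is $1/s$:
$$\varphi^\star(r)=\int_0^r\frac{2t}{\rho^{-1}(t)}\,dt.$$
It depends only on $\alpha,v,\tau$.

**Theorem 2 (A fixed penalty matches the best schedule).** *We have $Te_T^\star\to\nu$. For all large $d$ and all $T$, the penalty $\varphi^\star$ satisfies $R_T\le C(1/T+T/d)$. Moreover, if $1\le T=o(\sqrt d)$, then:*

1. *The penalty $\varphi^\star$ has $R_T=(1+o(1))e_T^\star$.*
2. *Every schedule of L2 strengths has $R_T\ge(1-o(1))e_T^\star$. This holds even if each strength may depend on $w^\star$ and on all present and past data.*

**Example (Single teacher).** For $\tau=0$ we have $\chi(s)=vs$ and $\rho(s)^2=vs^2\langle xp_s\rangle$. Eliminating $s$ with equation (1) below gives
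$$(\varphi^\star)'(r)=\frac{4\alpha v}{(1+\alpha)r+\sqrt{4\alpha v+(1-\alpha)^2r^2}}.$$
This penalty is concave: it is linear near zero and logarithmic at infinity. As $\alpha\uparrow1$, it tends to $2v\ln(1+r/\sqrt v)$.

### 3.2 Long Horizons: The Logarithm Is Unavoidable

**Theorem 3 (Lower bound).** *Suppose $T/\sqrt d\to\infty$. Uniformly over all penalties,*
$$R_T\ge(1-o(1))\frac{\nu\ln(T/\sqrt d)}{4T}.$$
*The same bound holds uniformly over all stationary isotropic learners, with $\nu$ replaced by $\nu_0=\langle x/(v+\tau x)\rangle^{-1}$. For a single teacher, $\nu_0=\nu$.*

**Proof sketch.** Below error $d^{-1/2}$, the learner's input has almost the same law as at error zero. Its mean squared step is therefore nearly a constant $m$, and the drift of the error is at least about $m-2e\sqrt{m/\nu}$. Small $m$ makes the descent from $d^{-1/2}$ slow, while large $m$ creates a noise floor. Balancing the two gives the bound. The main difficulty is that a learner may exploit rare inputs. Appendix C controls these by truncation and hypercontractivity.

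For the matching upper bound, define the Huber penalty
$$\varphi_{\lambda,\mu}(r)=\int_0^r2\min(\lambda t,\mu)\,dt.$$

**Theorem 4 (A Huber penalty is optimal).** *Suppose $L=\ln(T/\sqrt d)\to\infty$. If $L\le\ln^2d$, take*
$$\lambda=\frac{2\alpha T}{L},\qquad \mu^2=\alpha^2\nu+C_0\sqrt{L/d},$$
*where $C_0$ is a sufficiently large constant. Otherwise take $\lambda=2\alpha T/\ln T$ and $\mu=\infty$. Then $\varphi_{\lambda,\mu}$ has $R_T\le(1+o(1))\,\nu L/(4T)$.*

> **Take-home message.** When the noise level is known, cap the slope of the penalty just above the gradient norm that noise alone produces. The learner then moves quickly while its error is detectable, and uses L2 regularization afterwards.

## 4 Related Work and Discussion

| Paper | Optimized over | Regime | Excess loss |
|---|---|---|---|
| Karpel et al. (2026a) | Fixed L2 strength | $d\to\infty$ first | $\ln T/T$ |
| Karpel and Soudry (2026) | Fixed gradient step size | $d\to\infty$ first | $\ln T/T$ |
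| Karpel et al. (2026b) | Fixed L2 strength, logistic loss | $d\to\infty$ first | $\ln T/T$ |
| This paper | All fixed isotropic penalties | Any joint growth | $\ln(2+T/\sqrt d)/T$ |

**Other fixed regularizers.** The model and the one-step map $\Phi$ come from Karpel et al. (2026a). In classification, Karpel et al. (2026b) observe the gap between $\ln T/T$ and a general $1/T$ lower bound. They also show that an L1 penalty converges only polylogarithmically. Their penalties are sums over coordinates. The penalties here pool all coordinates, which lets them measure the error to accuracy $d^{-1/2}$.

**Time-varying regularization.** Changing the regularizer across tasks is known to improve rates (Zhao et al., 2024; Levinstein et al., 2025). Theorem 1 identifies when an isotropic penalty needs such a change. Time-invariant and time-varying rules were already contrasted in finite-memory hypothesis testing (Hellman and Cover, 1970).

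**Tuning from residuals.** Setting a strength or step size from the observed error is classical. Examples are the discrepancy principle (Morozov, 1966), the step size of Polyak (1969), and the adaptive learning rates of Barkai et al. (1995). The Huber (1964) function, applied to the step length, implements a discrepancy principle. The scale $d^{-1/2}$, and the second-moment calculation that Appendix C builds on, are familiar from signal detection (Ingster et al., 2010).

**Limitations and future directions.** We assume Gaussian data, isotropic teacher variation and $\alpha<1$, which is narrower than the setting of Karpel et al. (2026a). Our penalties use the exact noise levels. We do not determine the constant at $T\asymp\sqrt d$, and the lower bound does not cover non-isotropic penalties.

## References

- N. Barkai, H. S. Seung, H. Sompolinsky. Local and global convergence of on-line learning. *Phys. Rev. Lett.*, 1995.
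- S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- I. Evron et al. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.
- F. Götze, A. Tikhomirov. Rate of convergence in probability to the Marchenko–Pastur law. *Bernoulli*, 2004.
- M. Hellman, T. Cover. Learning with finite memory. *Ann. Math. Statist.*, 1970.
- P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.
- Y. Ingster, A. Tsybakov, N. Verzelen. Detection boundary in sparse regression. *Electron. J. Statist.*, 2010.
- G. Karpel, E. Moroshko, R. Levinstein, R. Meir, D. Soudry, I. Evron. Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844, 2026a.
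- G. Karpel, I. Evron, R. Meir, D. Soudry. Continual classification beyond the kernel regime. arXiv:2611.06759, 2026b.
- G. Karpel, D. Soudry. Optimal explicit and implicit regularization strengths in high-dimensional continual linear regression. arXiv:2610.20804, 2026.
- J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. *PNAS*, 2017.
- R. Levinstein et al. Optimal rates in continual linear regression via increasing regularization. *NeurIPS*, 2025.
- S. Lin et al. Theory on forgetting and generalization of continual learning. *ICML*, 2023.
- V. Morozov. On the solution of functional equations by the method of regularization. *Soviet Math. Dokl.*, 1966.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- B. Polyak. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.*, 1969.
- X. Zhao et al. A statistical theory of regularization-based continual learning. *ICML*, 2024.

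## Appendix A. Auxiliary Lemmas

For $0<\eta<1/\alpha$, let $e^{(\eta)}_0=e_0$ and $e^{(\eta)}_{t+1}=e^{(\eta)}_t-\eta D(e^{(\eta)}_t)$.

**Lemma A.1 (Scalar functions).**

1. *We have $\chi(s')-\chi(s)\ge v(s'-s)$ for $s'\ge s$. Also $\chi(s)\le Cs$ and $\chi(s)=\alpha\nu s+O(s^2)$.*
2. *$D$ is convex, with $0\le D'\le\alpha$ and $D'(e)\asymp\min(e,1)$. Also $D(e)\asymp\min(e^2,e)$ and $D(e)=e^2/\nu+O(e^3)$.*
3. *We have $e_T^{(\eta)}\le C/(\eta T)$ and $Te_T^\star\to\nu$. As $\eta\to1$, $e^{(\eta)}_T/e^\star_T\to1$ uniformly in $T$.*

*Proof.* (1) The ratio $\chi(s)/s$ is a weighted mean of $v+\tau x$. It is smooth in $s$ and equals $\alpha\nu$ at zero, which gives the last two claims. Since $sxp_s=1-p_s$,
$$\chi(s)=vs+\tau\Big(\frac{\langle xp_s^2\rangle}{\langle xp_s^3\rangle}-1\Big).$$
It remains to show that this ratio increases. Put $k=\langle sxp_s\rangle\in(0,\alpha)$, so that $dk/ds=\langle xp_s^2\rangle>0$. The Marchenko–Pastur equation reads
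$$s=\frac{k}{(1-k)(\alpha-k)}.\tag{1}$$
Differentiating gives $s^2\langle xp_s^2\rangle=k^2/(\alpha-k^2)$. Differentiating again gives
$$\frac{\langle xp_s^2\rangle}{\langle xp_s^3\rangle}=\frac{(\alpha-k^2)^2}{\alpha(1-k)(\alpha-k)}.$$
By AM–GM and $(1-k)(\alpha-k)\le(\sqrt\alpha-k)^2$, its logarithmic derivative in $k$ is
$$\frac1{1-k}+\frac1{\alpha-k}-\frac{4k}{\alpha-k^2}\ge\frac2{\sqrt\alpha-k}-\frac{4k}{\alpha-k^2}=\frac2{\sqrt\alpha+k}>0.$$

(2) By part 1,
$$D(e)=2\int_0^\infty\langle xp_s^3\rangle\,(e-\chi(s))_+\,ds.\tag{2}$$
The weight $2\langle xp_s^3\rangle$ is of order $(1+s)^{-3}$, equals $2\alpha+O(s)$ near zero, and integrates to $\alpha$. The claims follow from these facts and part 1.

(3) Write $a_t=e_t^{(\eta)}$. Then $1/a_{t+1}-1/a_t=\eta D(a_t)/(a_ta_{t+1})\ge c\eta$, which gives the first bound. For $\eta$ near 1, this increment is $\eta/\nu+O(a_t)$. Hence $1/a_T=\eta T/\nu+O(\ln(T+1))$, uniformly in such $\eta$. This handles large $T$, and continuity in $\eta$ handles bounded $T$. ∎

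**One-step notation.** Condition on the past and drop the task index. Put
$$\delta=w^\star-w_{t-1},\qquad e=\|\delta\|^2,\qquad g=A\xi+X^\top z/d,\qquad \mathcal E(s)=\|\delta-u_s\|^2.$$
Then $q=A\delta+g$, and $g\mid X\sim\mathcal N(0,\sigma(A)/d)$. For $0<s<\infty$, define $\hat e(s)$ and $\Delta(s)$ by
$$\|u_s\|^2=s^2\big(\hat e(s)\langle x^2p_s^2\rangle+\langle\sigma p_s^2\rangle\big),\qquad \mathcal E'(s)=-2\langle xp_s^3\rangle\big(e-\chi(s)+\Delta(s)\big).$$

**Lemma A.2 (Uniform control of the ridge path).** *There is a random variable $Z\ge0$ with $\mathbb P(Z>t)\le C\exp(-cdt^2)$ for $t\le1$. For any fixed $z_0\in(0,1]$, there is an event $\mathcal G\subseteq\{Z\le z_0\}$ on which, simultaneously for all $s$ and with $\bar s=\min(s,1)$,*
$$|\hat e(s)-e|\le CZ(1+e),\tag{3}$$
$$|\Delta(s)|\le CZ\big(e+s+(1+s)\sqrt e\big),\tag{4}$$
$$|\mathcal E(s)-\Phi(e,s)|\le CZ\big(\bar s(e+\sqrt e)+\bar s^2\big).\tag{5}$$
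*The constants in (3)–(5) do not depend on $z_0$. Moreover,*
$$\mathbb P(\mathcal G^c)\le C\exp(-cd),\qquad \mathbb E\big[\sup_s\mathcal E(s);\,\mathcal G^c\big]\le C(1+e)\exp(-cd).\tag{6}$$

*Proof.* Let $x_1\le\dots\le x_n$ be the nonzero eigenvalues of $A$. In a Haar-distributed eigenbasis,
$$\delta_i=\sqrt{e/d}\,\gamma_i,\qquad g_i=\sqrt{\sigma(x_i)/d}\,\gamma_i'.$$
Here $\gamma$ is uniform on the sphere of radius $\sqrt d$, and $\gamma'$ is an independent standard Gaussian vector. Let $Z$ be the largest of
$$\sup_y\Big|\tfrac1d\#\{i:x_i\le y\}-\langle 1_{x\le y}\rangle\Big|$$
and the three quantities $d^{-1}\max_{j\le n}|\sum_{i\le j}a_i|$, with $a_i=\gamma_i^2-1$, $\gamma_i'^2-1$ and $\gamma_i\gamma_i'$.

The Kolmogorov distance to the Marchenko–Pastur law is $O(d^{-1/2})$ in probability when $\alpha<1$ (Götze and Tikhomirov, 2004). Replacing one row of $X$ changes it by at most $2/d$, so McDiarmid's inequality gives the stated tail. For the partial sums, write $\gamma$ as a normalized Gaussian vector and apply the maximal form of Bernstein's inequality.

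Let $\mathcal G$ be the event that $Z\le z_0$ and all $x_i$ lie in $\mathcal I=[x_-/2,2x_+]$. The singular values of $X$ lie within $\sqrt n+t$ of $\sqrt d$, except with probability $2\exp(-t^2/2)$ (Davidson and Szarek, 2001). This bounds $\mathbb P(\mathcal G^c)$.

For $\psi=x^jp_s^k$ with bounded $j,k$, we have $\|\psi\|_{C^1(\mathcal I)}\le C(1+s)^{-k}$. On $\mathcal G$, summation by parts therefore gives
$$\begin{aligned}
\delta^\top A\psi(A)\delta&=e\langle x\psi\rangle+O\big(Ze(1+s)^{-k}\big),\\
g^\top\psi(A)g&=\langle\sigma\psi\rangle+O\big(Z(1+s)^{-k}\big),\\
\delta^\top\psi(A)g&=O\big(Z\sqrt e\,(1+s)^{-k}\big).
\end{aligned}$$
Applying these to
$$\|u_s\|^2=s^2q^\top p_s(A)^2q,\qquad \mathcal E'(s)=-2(\delta-sg)^\top p_s(A)^3(A\delta+g)$$
yields (3) and (4). Integrating (4) against $2\langle xp_s^3\rangle$ yields (5).

Finally, $\mathcal E(s)\le2e+2\|A^+g\|^2$ and $\|A^+g\|\le\|\xi\|+\|X^+z\|$. The variable $\|X^+z\|^2/v$ is a ratio of independent chi-square variables with $n$ and $d-n+1$ degrees of freedom. Thus $\mathbb E\|A^+g\|^4\le C$, and Cauchy–Schwarz gives (6). ∎

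From now on, $z_0$ is a sufficiently small constant. Note that $\mathbb E[Z^2;\mathcal G]\le C/d$.

**Lemma A.3 (Fixed L2).** *For deterministic $s$, we have $\mathbb E\mathcal E(s)=(1-\theta_s)e+\beta_s$, where*
$$\theta_s=2\alpha s+O(s^2),\qquad \beta_s=\alpha^2\nu s^2\big(1+O(s+1/d)\big).$$
*As $d,T\to\infty$, the best fixed L2 loss is $(1+o(1))\nu\ln T/(4T)$, and $s=\ln T/(2\alpha T)$ achieves it.*

*Proof.* By isotropy, $1-\theta_s=\mathbb E\operatorname{Tr}p_s(A)^2/d$ and $\beta_s=s^2\,\mathbb E\operatorname{Tr}(\sigma p_s^2)(A)/d$. The expansions follow from
$$1-2sx\le p_s^2\le\min(1,\;1-2sx+3s^2x^2).$$
Iterating,
$$R_T=(1-\theta_s)^Te_0+\big(1-(1-\theta_s)^T\big)\beta_s/\theta_s,$$
which gives the upper bound.

For the lower bound, $R_T\ge\beta_s$ and $\beta_s$ increases in $s$, so only $s\to0$ matters. If $s\le(1-\varepsilon)\ln T/(2\alpha T)$, the first term is at least $e_0T^{-1+\varepsilon/2}$. Otherwise,
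$$R_T\ge\min(e_0,\beta_s/\theta_s)\ge(1-\varepsilon-o(1))\frac{\nu\ln T}{4T}.\qquad∎$$

**Lemma A.4.** *Every stationary isotropic learner has $R_T\ge c/T$.*

*Proof.* Assume $R_T<\infty$. By equivariance, $\mathbb Ew_T=kw^\star$, with the same $k$ for all $w^\star$ of norm $\sqrt{e_0}$. The Fisher information of the $T$ tasks is at most $(Tn/v)I$. The Cramér–Rao bound in the $d-1$ directions tangent to this sphere gives
$$R_T\ge(1-k)^2e_0+k^2\,\frac{v(d-1)}{Tn}\ge\frac cT.\qquad∎$$

## Appendix B. Proof of Theorem 2: Short Horizons

**The penalty selects nearly the optimal strength.** Along the ridge path, the objective divided by $d$ has derivative
$$\Big((\varphi^\star)'(\|u_s\|)-\frac{2\|u_s\|}s\Big)\frac{d\|u_s\|}{ds}.$$
The last factor is positive. So the derivative has the sign of $\rho(s)-\|u_s\|$, which is the sign of $\chi(s)-\hat e(s)$. By (3), every global minimizer $S$ satisfies, on $\mathcal G$,
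$$|\chi(S)-e|\le CZ(1+e).$$

**Upper bound.** Work on $\mathcal G$. If $e\le1$, Lemma A.1 gives $|S-\chi^{-1}(e)|\le CZ$ and $S\le C(e+Z)$. Integrating $\partial_s\Phi$ from $\chi^{-1}(e)$ to $S$ and using (5), we get
$$\mathcal E(S)\le e-D(e)+C(Z^2+Ze^{3/2}).$$
If $e\ge1$, the same integration and (5) give $\mathcal E(S)\le e-D(e)+CZe$.

Take expectations and use (6). Since $d^{-1/2}e^{3/2}\le d^{-1/3}e^2+d^{-1}$, we obtain, for every $e$,
$$\mathbb E\mathcal E(S)\le e-\eta D(e)+C/d,\qquad\eta=1-Cd^{-1/3}.$$
The map $e\mapsto e-\eta D(e)$ is concave, nondecreasing and 1-Lipschitz. Jensen's inequality and induction give
$$R_T\le e_T^{(\eta)}+CT/d.$$
Lemma A.1(3) now gives both upper bounds.

**Lower bound for schedules.** With probability $1-o(1)$, all $T\le\sqrt d$ tasks satisfy $\mathcal G$ and $Z\le d^{-1/2}\ln d$. Work on this event.

If $d^{-1/2}\le e\le d^{1/2}$, then (4) gives $|\Delta(s)|\le\varepsilon_d(e+\chi(s))$, where $\varepsilon_d=Cd^{-1/4}\ln d$. By (2) and Lemma A.1(2), simultaneously for all $s$,
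$$e-\mathcal E(s)\le(1-\varepsilon_d)\,D\Big(\frac{1+\varepsilon_d}{1-\varepsilon_d}\,e\Big)\le\eta D(e),\qquad\eta=1+C\varepsilon_d.$$
If $e>d^{1/2}$, then (5) gives $\mathcal E(s)\ge(1-\alpha-CZ)e\ge e_0$.

For $t\le T=o(\sqrt d)$, we have $d^{-1/2}\le e_t^{(\eta)}\le e_0$. Monotonicity of $e-\eta D(e)$ and induction therefore give $E_t\ge e_t^{(\eta)}$. Lemma A.1(3) completes the proof. ∎

## Appendix C. Proof of Theorem 3: The Long-Horizon Lower Bound

Fix $\varepsilon\in(0,1/10)$ and set
$$N=\frac T{\sqrt d},\qquad L=\ln N,\qquad H=\frac{N^{-\varepsilon}}{\sqrt d},\qquad h=\frac{N^{-2\varepsilon}}{\sqrt d},\qquad\kappa^2=\frac h{\sqrt d}.$$
All $o(\cdot)$ terms below are uniform in the learner and in $e\le H$. We track the potential
$$f(e)=\begin{cases}e-e^2/(2h),&e\le h,\\ h/2,&e\ge h.\end{cases}$$
It is concave and nondecreasing, and $ef'(e)\le f(e)\le e$.

Write $e'=\|\delta-F\|^2$ for the next error. By isotropy, its law depends only on $e$. We may therefore take $\delta$ uniform on the sphere of radius $\sqrt e$. Let $\mathbb E_0$ denote expectation over the learner's input when $\delta=0$.

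### C.1 Truncating the Step

Put $\omega=F/\|F\|$. Define $\tilde F=\min(\|F\|,\kappa)\,\omega$ when $0<\|F\|\le2\sqrt H$ and $\|A\|\le L$, and $\tilde F=0$ otherwise. Let
$$m_0=\mathbb E_0\|\tilde F\|^2,\qquad m=m_0+T^{-2},\qquad\tilde e=\|\delta-\tilde F\|^2.$$
Because the learner is stationary, $m$ does not depend on $t$.

Suppose $e\le H$ and $\|A\|\le L$. We claim that
$$f(e')\ge f(\tilde e)-(\tilde F^\top\delta)^2/\kappa^2.$$
If $\|F\|\le\kappa$, then $e'=\tilde e$. If $\|F\|>2\sqrt H$, then $e'\ge H$, so $f(e')$ is maximal. In the remaining case, put $a=\omega^\top\delta$. Then
$$\tilde e-e'=(\kappa-a)^2-(\|F\|-a)^2.$$
This is nonpositive for $a\le\kappa$ and at most $a^2$ otherwise. The claim follows because $f$ is nondecreasing and 1-Lipschitz.

Since $f'$ is $(1/h)$-Lipschitz and $\kappa^2\le h$, expanding $f(\tilde e)$ around $e$ gives
$$f(e')\ge f(e)+f'(e)\big(\|\tilde F\|^2-2\tilde F^\top\delta\big)-\frac{\|\tilde F\|^2}{\sqrt d}-\frac{5(\tilde F^\top\delta)^2}{\kappa^2}-h\,1_{\|A\|>L}.\tag{7}$$
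For large $d$ and $N$, the singular-value bound gives $\mathbb P(\|A\|>L)\le N^{-d/8}\le T^{-2}$.

### C.2 Small Errors Are Undetectable

Let $r$ be the residual vector, and put
$$\Gamma=vI+\tau XX^\top/d,\qquad B=\Gamma^{-1/2}X,\qquad W=\Gamma^{-1/2}r.$$
Given $X$ and $\delta$, we have $W\sim\mathcal N(B\delta,I)$. The likelihood ratio against $\delta=0$ is
$$\Lambda_\delta=\exp\big(W^\top B\delta-\|B\delta\|^2/2\big).$$

Fix $X$ with $\|A\|\le L$, so that $\|B^\top B\|\le dL/v$. Let $\delta'$ be an independent copy of $\delta$, and set $Y=\delta^\top B^\top B\delta'$. A uniform unit vector has sub-Gaussian marginals with variance proxy $1/d$. Hence
$$\mathbb E\exp(tY)\le\exp(t^2b^2/2),\qquad b=\frac{e\sqrt d\,L}{v}\le\frac{LN^{-\varepsilon}}v.$$
Since $Lb\to0$, it follows that
$$\|\exp((L-1)Y)-1\|_2\le CLb,\qquad\|\exp(Y)-1-Y\|_2\le Cb^2.$$

Nelson's (1973) inequality states that the Ornstein–Uhlenbeck operator with correlation $(p-1)^{-1/2}$ is a contraction from Gaussian $L^2$ to $L^p$, for $p\ge2$. The operator is positive, so the inequality also holds for vector-valued functions. It maps $\Lambda_{\sqrt{p-1}\,\delta}$ to $\Lambda_\delta$.

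We also have $\mathbb E_0[\Lambda_\delta\Lambda_{\delta'}\mid X]=\exp(Y)$. Taking $p=L$ therefore gives, for any bounded vector-valued $\psi$,
$$\big\|\mathbb E_\delta[\psi(\delta)(\Lambda_\delta-1)]\big\|_L^2\le\mathbb E\big[\psi(\delta)\cdot\psi(\delta')\,\big(\exp((L-1)Y)-1\big)\big].$$
Here $\|\cdot\|_p$ on the left is the $L^p$ norm, over standard Gaussian $W$, of the Euclidean or Frobenius norm.

Apply this with $\psi=1$ and $\psi=\delta\delta^\top$. Cauchy–Schwarz and $\mathbb E(\delta^\top\delta')^4\le3e^4/d^2$ give
$$\|\mathbb E_\delta\Lambda_\delta-1\|_L=o(1),\qquad\Big\|\mathbb E_\delta[\delta\delta^\top\Lambda_\delta]-\frac edI\Big\|_L=o\Big(\frac e{\sqrt d}\Big).\tag{8}$$
A direct second-moment calculation gives
$$\Big\|\mathbb E_\delta[\delta\Lambda_\delta]-\frac edB^\top W\Big\|_2^2=\mathbb E\big[\delta^\top\delta'\,(\exp(Y)-1-Y)\big]\le\frac{Ceb^2}{\sqrt d}=o(e^2).\tag{9}$$

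We have $\|\tilde F\|\le\kappa$ and $\kappa^2/m\le N^2$. For any nonnegative function $V$ of the input, Hölder's inequality therefore gives
$$\mathbb E_0\big[\|\tilde F\|^2V\big]\le m\,(\kappa^2/m)^{1/L}\big(\mathbb E_0V^L\big)^{1/L}\le8m\big(\mathbb E_0V^L\big)^{1/L}.$$
Apply this to the two deviations in (8), restricted to $\{\|A\|\le L\}$. At any error $e\le H$, we obtain
$$\mathbb E\|\tilde F\|^2=m_0+o(m),\qquad\mathbb E(\tilde F^\top\delta)^2=o\big(me/\sqrt d\big).\tag{10}$$

### C.3 Alignment of the Step with the Error

Let $G=B^\top W/d=(vI+\tau A)^{-1}q$. Set $J=1/\nu_0$ for general learners and $J=1/\nu$ for penalties. We claim that
$$\mathbb E_0\big[(\omega^\top G)^2;\,\tilde F\ne0\big]\le J+o(1).\tag{11}$$

Under $\mathbb E_0$ we have $q=g$. Hence $\mathbb E_0\|G\|^2\to\langle x/(v+\tau x)\rangle$, which proves the general case.

For a penalty, $q-AF=F/S$ is a nonnegative multiple of $\omega$. Consequently $\|\omega-q/\|q\|\|\le2\|AF\|/\|q\|$. Since $\|G\|\le\|q\|/v$, on $\{\tilde F\neq0\}$ we get
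$$|\omega^\top G|\le\frac{g^\top(vI+\tau A)^{-1}g}{\|g\|}+\frac{4L\sqrt H}v.$$
The second term tends to zero. The first tends in probability to $\langle x\rangle/\sqrt{\langle\sigma\rangle}=\nu^{-1/2}$. It is at most $\|g\|/v$, which has bounded fourth moment, so it also converges in $L^2$. This proves (11).

Combining (9), (11) and Cauchy–Schwarz gives
$$\mathbb E\,\tilde F^\top\delta\le(1+o(1))\,e\sqrt{Jm}.\tag{12}$$

### C.4 A Drift Inequality at Every Error Level

Define
$$\theta=\theta(m)=2(1+\varepsilon)\sqrt{Jm}+\frac{4mH}{h^2},\qquad\beta=(1-\varepsilon)m-T^{-2}.$$

For $e\le H$, insert (10) and (12) into (7). Using $f'(e)\ge1-e/h$ and $ef'(e)\le f(e)$, we get
$$\mathbb Ef(e')\ge f(e)+\beta-2(1+\varepsilon)\sqrt{Jm}\,f(e)-\frac{2me}h.$$
Since $e\le2(H/h)f(e)$ on $[0,H]$, this implies
$$\mathbb Ef(e')\ge(1-\theta)f(e)+\beta.\tag{13}$$

To extend (13), apply equivariance to the reflection in the row space of $X$. It shows that $F$ lies in that row space. Thus $e'\ge\Xi e$, where $\Xi$ is the fraction of $\|\delta\|^2$ lying in $\ker X$. We have $\mathbb E\Xi=1-\alpha$. Lemma 2.2 of Dasgupta and Gupta (2003) gives
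$$\mathbb P(\Xi\le t)\le\big(3t/(1-\alpha)\big)^{(d-n)/2}.$$
In particular, $\mathbb P(\Xi\le N^{-\varepsilon})\le T^{-2}$ for large $d$ and $N$.

For $e>H$, we therefore have $\mathbb Ef(e')\ge h/2-T^{-2}$. The right side of (13) is at most $h/2-2m+m\le h/2-T^{-2}$. So (13) holds for every $e$.

Concavity also gives $f(\Xi e)\ge\Xi f(e)$. Hence $f_t=\mathbb Ef(E_t)$ satisfies
$$f_0=h/2,\qquad f_{t+1}\ge\max\big\{(1-\theta)f_t+\beta,\;(1-\alpha)f_t\big\},\qquad R_T\ge f_T.\tag{14}$$

### C.5 Slow Descent or a Noise Floor

Define $m_1$ by $2(1+\varepsilon)\sqrt{Jm_1}=(1-4\varepsilon)L/T$. Since $H/h^2=TN^{3\varepsilon-1}$, we have
$$\theta(m_1)=(1-4\varepsilon+o(1))L/T.$$

**Case 1: $m\le m_1$.** Then $(1-\theta)^T\ge N^{-1+3\varepsilon}$ and $\beta\ge-T^{-2}$. By (14),
$$f_T\ge N^{-1+3\varepsilon}\,\frac h2-\frac1T=\frac{N^\varepsilon/2-1}T\gg\frac LT.$$

In the other two cases $m>m_1$, so $mT^2\to\infty$ and $\beta\ge(1-2\varepsilon)m$.

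**Case 2: $m>m_1$ and $\theta\le1$.** By (14), $f_T\ge\min(h/2,\beta/\theta)$, and $h\gg L/T$. The ratio $m/\theta(m)$ increases in $m$, so
$$\frac\beta\theta\ge(1-2\varepsilon)\frac{m_1}{\theta(m_1)}\ge\frac{(1-2\varepsilon)(1-4\varepsilon)^2}{(1+\varepsilon)^2}\cdot\frac L{4JT}.$$

**Case 3: $m>m_1$ and $\theta>1$.** Since $m\le\kappa^2+T^{-2}\to0$, we have $\theta\le8mH/h^2$. Hence $\beta/\theta\ge N^{1-3\varepsilon}/(16T)$. If $f_{T-1}\le\beta/(2\theta)$, use the first bound in (14), and otherwise use the second. Either way,
$$f_T\ge(1-\alpha)\frac{\beta}{2\theta}\gg \frac LT.$$

Letting $\varepsilon\downarrow0$ proves the theorem. ∎

## Appendix D. Proof of Theorem 4: The Huber Penalty

If $L>\ln^2d$, then $\ln T=(1+o(1))L$ and Lemma A.3 applies. So assume $L\le\ln^2d$. Put $s_0=1/\lambda$ and $\zeta=C_0\sqrt{L/d}$. Then $\zeta\to0$, and eventually $s_0\le\zeta$.

**The selected strength.** The objective is convex, and its optimality condition gives
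$$S=\min\{s\ge s_0:\|u_s\|\le\mu s\}.$$
Define
$$\bar\chi(s)=\frac{\mu^2-\langle\sigma p_s^2\rangle}{\langle x^2p_s^2\rangle}=\frac{\zeta+\langle sx(2+sx)\,\sigma p_s^2\rangle}{\langle x^2p_s^2\rangle}.$$
Then $\hat e(S)\le\bar\chi(S)$, with equality if $S>s_0$.

The functions $v+\tau x$ and $x/p_s(x)$ are both nondecreasing. Chebyshev's association inequality, with weight $xp_s^3$, gives $\langle x\sigma p_s^2\rangle/\langle x^2p_s^2\rangle\ge\chi(s)/s$. Hence
$$\bar\chi(s)\ge\frac\zeta2+2\chi(s)+cs^2\quad\text{for all }s,\qquad\bar\chi(s)\le C(\zeta+s)\quad\text{for }s\le1.\tag{15}$$

**Comparison with the L2 step.** Work on $\mathcal G$ and suppose $S>s_0$. By (3) and (15),
$$\frac\zeta2+2\chi(S)+cS^2\le e+CZ(1+e).\tag{16}$$
In particular $S\le C(1+\sqrt e)$, so (4) gives $|\Delta(s)|\le CZ(1+e)$ for $s\le S$. Since $z_0$ is small, there is a constant $C_1$ such that
$$e-\chi(s)+\Delta(s)\ge\frac e3+\frac\zeta4-C_1Z\qquad(s_0\le s\le S).\tag{17}$$

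Thus $\mathcal E(S)\le\mathcal E(s_0)$ unless both $C_1Z>\zeta/4$ and $e<3C_1Z$. In that exceptional case, (16) gives $S\le CZ$, and (17) gives $\mathcal E(S)\le\mathcal E(s_0)+CZ^2$. For large $C_0$, the expected extra loss is at most
$$C\,\mathbb E\big[Z^2;\;\mathcal G,\;C_1Z>\zeta/4\big]\le\frac Cd\exp(-cd\zeta^2)\le\frac C{T^2}.$$

Next let $\bar e=C_2\zeta$, with $C_2$ large, and suppose $e\ge\bar e$. The event $\mathcal G\cap\{C_1Z\le\zeta/4\}$ has probability at least $1/2$. On it, (3) gives $\bar\chi(S)\ge e/2$. Then (15) gives $S\ge\min(1,ce)\ge2s_0$. Integrating (17) yields
$$\mathcal E(S)\le\mathcal E(s_0)-cD(e).$$

By (6) and $L\le\ln^2d$, the event $\mathcal G^c$ contributes at most $C(1+e)/T^2$. We combine these bounds with Lemma A.3 and apply Jensen's inequality. For some $c\in(0,1)$, this gives
$$R_{t+1}\le(1-\theta)R_t+\beta-cD\big((R_t-\bar e)_+\big),\tag{18}$$
where
$$\theta T=L+o(1),\qquad\frac\beta\theta=(1+o(1))\frac{\nu L}{4T}\le\bar e.$$

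**The two phases.** Since $\beta\le\theta\bar e$, inequality (18) and induction give $(R_t-\bar e)_+\le e_t^{(c)}\le C/t$. At $t_1=\lceil\sqrt d\rceil$, we therefore have $R_{t_1}\le C\sqrt{L/d}$.

For the remaining tasks, drop the last term of (18). Since $\theta t_1\to0$ and $\exp(-L)=\sqrt d/T$,
$$R_T\le\exp\big(-\theta(T-t_1)\big)R_{t_1}+\frac\beta\theta\le\frac{C\sqrt L}T+(1+o(1))\frac{\nu L}{4T}=(1+o(1))\frac{\nu L}{4T}.\qquad∎$$
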